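\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\varepsilon}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\CG}{\texttt{CG}}
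\newcommand{\Compl}{\texttt{Compl}}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\tr}{tr}

\title{A short complexity proof for the conditional gradient homotopy method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the conditional gradient homotopy method of
Dvurechensky, Iommazzo, Shtern and Staudigl finds a feasible $\eps$-solution of a
conically constrained convex program in $O(\eps^{-2})$ iterations. The algorithm,
its parameters and the assumptions are unchanged. A single progress inequality
covers every step, and a single integral counts the steps. The proof also repairs
a gap in the original analysis, which uses an estimate that can fail when the
oracle returns an infeasible point. The resulting bound carries an explicit width
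factor, which is an absolute constant for packing and covering semidefinite
programs. A planar example shows that this factor is necessary in general and has
the right order.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the iteration complexity of a projection-free method for the
problem
\begin{equation}\label{eq:P}\tag{P}
\min_{x} g(x)\quad\text{s.t. } x\in\sX,\ \cP(x)\in\sK .
\end{equation}
Here $g$ is a convex function, $\sX$ is a compact convex set accessed through a
linear minimization oracle (LMO), $\cP$ is a linear map, and $\sK$ is a convex
cone. Affine constraints are accommodated by an extra coordinate $\tau$ that
equals $1$ on $\sX$. We keep in mind two examples from \cite{DISS}, both with
matrices $A_1,\dots,A_m\succeq0$.

\begin{example}[Packing SDP]\label{ex:packing}
Let $g$ be linear, $\sX=\{(Z,1): Z\succeq 0,\ \tr Z\le r\}$, $\sK=\R^m_+$ and
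$\cP(Z,\tau)=(\tau b_j-\tr(A_jZ))_{j\le m}$ with $b_j>0$. The MaxCut, mixing time
and randomly scaled problems tested in \cite{DISS} are all of this type.
\end{example}

\begin{example}[Covering SDP]\label{ex:covering}
Let $g=\sum_j w_j$, $\sX=\{(w,1): w\ge0,\ \sum_j w_j\le r\}$ and
$\cP(w,\tau)=\sum_j w_jA_j-\tau\mathbf I$, with $\sK$ the positive semidefinite
cone. The large number $r$ only serves to make $\sX$ compact. We take it to be at
least twice the optimal value.
\end{example}

Dvurechensky, Iommazzo, Shtern and Staudigl \cite{DISS} replace the conic
constraint by a barrier $F$ with parameter $\nu$. They apply conditional gradient
(CndG) steps to $F+tg$, and divide $t$ by a fixed $\sigma\in(0,1)$ whenever the
Frank--Wolfe gap is small. Their main result \cite[Thm.~3.3]{DISS} bounds the
total number of steps by
\begin{equation}\label{eq:old}
\tilde O\left(\frac{384\,\nu\Omega^2}{\eps^2(1-\sigma^2)}
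+\frac{21.2\,\nu\Omega}{\eps}\,\frac{2-\sigma}{1-\sigma}\,
\log\bigl(21.2\,\nu(1+2\Omega/\eps)\bigr)\right),
\end{equation}
where $\Omega$ is the variation of $g$ on $\sX\cap\dom g$ and $\tilde O$ allows
powers of $\log(1/\eps)$.

\paragraph{Our approach}
We bound the number of steps spent per unit decrease of $F+tg$. At a point with
gap $G$, this price is of order $1+(t\Omega/G)^2$. The gap exceeds the stopping
threshold $2\nu$, and it is at least the decrease $u$ that is still to come.
Counting the steps therefore comes down to
\[
\int_0^\infty\frac{du}{\max\{2\nu,u\}^2}=\frac1\nu .
\]
When the counts are added over the values of $t$, the barrier terms telescope and
two geometric series remain.

\paragraph{Comparison to the literature}
The only earlier analysis of the method that we know is the one in \cite{DISS},
which adapts that of Zhao and Freund \cite{ZF} for fixed $t$. It separates steps
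with large gap from steps with small gap, as does the related work \cite{SNS},
and then full steps from short ones. It solves a recursion in each regime, uses a
sequence lemma of \cite{ZF} to pass from function values to gaps, and compares
consecutive points of the central path to control the warm starts. None of these
arguments is needed below.

Several of our ingredients are borrowed. Lemma~\ref{lem:progress} is a convenient
form of the usual descent estimate \cite{DOSSS,ZF}. Bounding the length of the
search direction by the gap through the cone inequality \eqref{eq:cone} is the
idea of \cite{ZF}; Lemma~\ref{lem:length} extends it to infeasible oracle answers.
Counting steps by integrating the reciprocal of the progress goes back at least to
\cite{KUW}. It is also known as the variable drift argument of Mitavskiy, Rowe and
Cannings and of Johannsen; see \cite{Len}. We use the word ``width'' by analogy
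with \cite{PST}.

\paragraph{Main Results}
The estimate \eqref{eq:old} can be read in two ways, and we settle both.
\begin{itemize}
\item As a rate for $\eps\to0$, with the instance, the starting point and $\sigma$
fixed, it is true under the assumptions of \cite{DISS}, even with $O$ in place of
$\tilde O$. Theorem~\ref{th:main} proves this through a fully explicit bound.
\item With a hidden constant that is independent of the instance, it is false
(Proposition~\ref{prop:lower}). The cause is \cite[Lemma~5.1]{DISS}, whose proof
is omitted there. That lemma is valid if $\cP(\sX)\subseteq\sK$, the setting of
\cite{Zhao}, but then the conic constraint is redundant. In general a width
factor $\kappa^2$ must be inserted. In Examples~\ref{ex:packing} and
\ref{ex:covering} one can take $\kappa=3$, so for these classes we do obtain the
instance-independent constant.
\end{itemize}

\paragraph{Organization of the paper}
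Section~\ref{sec:prelims} lists the textbook facts and the assumptions we use.
Section~\ref{sec:algo} recalls the method and states the bounds, and
Section~\ref{sec:ext} treats two variants. The proofs are in
Section~\ref{sec:analysis}. The lower bound in Section~\ref{sec:lower} is not
needed for them.

\section{Notation and Preliminaries}
\label{sec:prelims}

All spaces are finite-dimensional. The cone $\sK$ is closed, convex and pointed,
and has nonempty interior.

\subsection{Self-Concordant Functions}

A \emph{$\nu$-canonical barrier} for $\sK$ is a convex $C^3$ function $f$ on
$\Int\sK$ that tends to $+\infty$ at the boundary and satisfies
$|f'''(v)[h,h,h]|\le2f''(v)[h,h]^{3/2}$ and $f(\lambda v)=f(v)-\nu\log\lambda$ for
$\lambda>0$. Put $F=f\circ\cP$ and $\sQ=\cP^{-1}(\sK)$. For $x$ in the open set
$\dom F=\cP^{-1}(\Int\sK)$, define a linear form and a seminorm by
\[
\ell_x(h)=-F'(x)[h],\qquad \norm{h}_x=F''(x)[h,h]^{1/2}.
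\]
We quote only the following standard facts, which pass from $f$ to $F$ by the
chain rule. First,
\begin{equation}\label{eq:cone}
\ell_x(x)=\nu\ge1,\qquad\text{and}\qquad \norm{u}_x\le\ell_x(u)\quad\text{for all }u\in\sQ;
\end{equation}
see \cite[Prop.~2.3.4, Cor.~2.3.1 and 2.3.3]{NN}. Second, if $\norm{h}_x<1$, then
$x+h\in\dom F$ and
\begin{equation}\label{eq:descent}
F(x+h)\le F(x)-\ell_x(h)+\omega_*(\norm{h}_x),\qquad \omega_*(r):=-r-\log(1-r);
\end{equation}
see \cite[Thm.~5.1.5 and 5.1.9]{Nes}. On $[0,1)$ the function
$\omega_*(r)=\sum_{j\ge2}r^j/j$ is increasing and at most $r^2/(2(1-r))$.

\subsection{The Optimization Problem}

Write $\sD=\sX\cap\dom g$ and $\sC=\sD\cap\dom F$. Everything in the following
standing assumption is also assumed in \cite{DISS}.

\begin{assumption}\label{ass}
The function $g$ is closed, convex and proper, $\sX$ is compact and convex, $f$ is
a $\nu$-canonical barrier for $\sK$, a point $x^0\in\sC$ is given, and
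$\Omega:=\sup_{x,y\in\sD}|g(x)-g(y)|$ is finite.
\end{assumption}

Let $\Opt=\min_{\sD\cap\sQ}g$. An \emph{$\eps$-solution} is a point
$z\in\sD\cap\sQ$ with $g(z)-\Opt\le\eps$. We take $0<\eps\le4\Omega$, since for
larger $\eps$ the point $x^0$ already qualifies. The function $F$ lies above its
tangent at $x^0$ and $\sX$ is bounded, so
\[
\Lambda:=F(x^0)-\inf_{\sC}F<\infty .
\]

\begin{definition}\label{def:width}
A number $\rho\ge0$ is a \emph{width bound} if for every $s\in\sD$ there is
$y\in\sD\cap\sQ$ such that $\rho y+s\in\sQ$ or $\rho y-s\in\sQ$. We fix a width
bound and put $\kappa=1+2\rho$.
\end{definition}

This is not an additional assumption. Since $x^0\in\Int\sQ$ and $\sD$ is bounded,
every large $\rho$ is a width bound, with $y=x^0$. The algorithm does not need to
know $\rho$.

Both examples admit $\rho=1$, whatever their data. For packing, take $y=(0,1)$.
Then $\cP(y-s)=(\tr(A_jZ))_j\ge0$ for every $s=(Z,1)\in\sX$. For covering, take
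$y=(2w^*,1)$ with $w^*$ optimal. Then $\cP(y)\succeq\mathbf I$ and
$\cP(s)\succeq-\mathbf I$, so $y+s\in\sQ$.

\section{Algorithm}
\label{sec:algo}

We recall Algorithms 1 and 2 of \cite{DISS}. Our potential and gap are $t$ times
theirs, which does not affect the iterates.

\subsection{The CndG Solver}

For $t>0$, $x\in\sC$ and $y\in\sD$, let
\[
\Phi_t=F+tg,\qquad
\Gamma_t(x,y)=\ell_x(y)-\nu+t\bigl(g(x)-g(y)\bigr),\qquad
G_t(x)=\max_{y\in\sD}\Gamma_t(x,y)\ge0 .
\]
The LMO returns an arbitrary maximizer. The inequality
$\Gamma_t(x,y)\le G_t(x)$ has three immediate consequences:
\begin{align}
\Phi_t(x)-\Phi_t(y)&\le G_t(x)&&(y\in\sC),\label{eq:gap1}\\
\ell_x(y)&\le G_t(x)+\nu+t\Omega&&(y\in\sD),\label{eq:gap2}\\
t\bigl(g(x)-\Opt\bigr)&\le G_t(x)+\nu .\label{eq:gap3}
\end{align}
The first uses $F(x)-F(y)\le F'(x)[x-y]=\ell_x(y)-\nu$. The second uses the
definition of $\Omega$. The third uses $\ell_x(y)\ge0$ at an optimal $y$, which
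holds by \eqref{eq:cone}.

For $s\in\sD$ with $\Gamma=\Gamma_t(x,s)>0$ and $e=\norm{s-x}_x$, the \emph{step
from $x$ towards $s$} leads to
\begin{equation}\label{eq:step}
x^+=x+\alpha(s-x),\qquad \alpha=\min\Bigl\{1,\frac{\Gamma}{e(e+\Gamma)}\Bigr\},
\end{equation}
with $\alpha=1$ if $e=0$. Procedure $\CG(x,t)$ starts at $x$ and repeatedly steps
towards the current LMO answer. It returns the first iterate $\hat x$ with
$G_t(\hat x)\le2\nu$.

\begin{proposition}\label{prop:inner}
Let $x\in\sC$ and $T:=t\Omega\ge\nu$. Then $\CG(x,t)$ returns a point
$\hat x\in\sC$ after at most
\[
\kappa^2\Bigl(18\bigl(\Phi_t(x)-\Phi_t(\hat x)\bigr)+\frac{24\,T^2}{\nu}\Bigr)
\]
steps.
\end{proposition}

\subsection{Updating the Homotopy Parameter}

Method \texttt{Homotopy} sets $\hat x_{-1}=x^0$ and computes
\[
\hat x_i=\CG(\hat x_{i-1},t_i),\qquad t_i=\frac{\nu}{\Omega\sigma^{i}},\qquad
i=0,\dots,I:=\Bigl\lceil\frac{\log(4\Omega/\eps)}{\log(1/\sigma)}\Bigr\rceil .
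\]
These are the parameters of \cite[Thm.~3.3]{DISS}, whose tolerances
$\eta_i=2\Omega\sigma^i$ give our threshold $t_i\eta_i=2\nu$. Let $\Compl$ be the
total number of steps. Because $I$ is rounded up, the method in fact works to the
accuracy
\[
\beps:=4\Omega\sigma^I=4\nu/t_I\in(\sigma\eps,\eps].
\]

\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, the output $\hat x_I$ of \texttt{Homotopy} is an
$\beps$-solution of \eqref{eq:P}, hence an $\eps$-solution, and
\begin{equation}\label{eq:main}
\Compl\le\kappa^2\left(\frac{384\,\nu\Omega^2}{\beps^{2}(1-\sigma^2)}
+\frac{72\,\nu\Omega}{\beps(1-\sigma)}+18\Lambda\right).
\end{equation}
In particular, for every instance, starting point and $\sigma$, the estimate
\eqref{eq:old} holds as $\eps\to0$, with $O$ in place of $\tilde O$.
\end{theorem}

\begin{remark}\label{rem:compare}
The constants in \eqref{eq:old} are derived in \cite{DISS} from two inequalities
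that do not always hold. One is $t_I\le4\nu/\eps$, which means $\beps=\eps$. The
other is their Lemma~5.1, which asserts for the LMO answer $s$ that
\begin{equation}\label{eq:false}
\norm{s-x}_x\le G_t(x)+\nu+t\Omega .
\end{equation}
Whenever both hold, our proof recovers those constants. Indeed, \eqref{eq:false}
can then replace Lemma~\ref{lem:length} below, giving \eqref{eq:main} with
$\kappa=1$. The first terms of \eqref{eq:old} and \eqref{eq:main} then agree, and
our second term is smaller because $72<21.2\log 31.8$. A start-up term such as
$18\Lambda$ also occurs in \cite{DISS}, where it is absorbed in the $\tilde O$.
\end{remark}

\section{Modifications and Extensions}
\label{sec:ext}

Two variants are studied in \cite[Sec.~4]{DISS}. The \emph{line search} variant
replaces \eqref{eq:step} by a minimizer of $\Phi_t$ on the segment $[x,s]$. In the
\emph{inexact} variant, the oracle returns some $s\in\sD$ with
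$\Gamma_t(x,s)\ge\delta(G_t(x)-2\nu)$, where $\delta\in(0,1]$. The inner loop then
stops once $\Gamma_t(x,s)\le2\nu\delta$, and $I$ is computed from $2\eps/3$ instead
of $\eps$, so that $\beps=4\Omega\sigma^I\in(2\sigma\eps/3,2\eps/3]$.

\begin{corollary}\label{cor:variants}
Both variants return an $\eps$-solution. The line search variant satisfies
\eqref{eq:main}. The inexact variant satisfies \eqref{eq:main} with the right-hand
side multiplied by $4/\delta^2$.
\end{corollary}

\section{Complexity Analysis}
\label{sec:analysis}

\subsection{Analysis of procedure \texttt{CG}}

Fix $t$ with $T=t\Omega\ge\nu$. In the next two lemmas, $x\in\sC$ and $s\in\sD$
satisfy $\Gamma=\Gamma_t(x,s)>0$, and $e=\norm{s-x}_x$.

\begin{lemma}\label{lem:length}
We have $e\le\kappa\,(G_t(x)+3T)$.
\end{lemma}

\begin{proof}
Put $B=G_t(x)+2T$. By \eqref{eq:gap2}, $\ell_x\le B$ on $\sD$, and $\Gamma>0$ gives
$\ell_x(s)\ge-T\ge-B$. Choose $y\in\sD\cap\sQ$ and a sign with
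$\rho y\pm s\in\sQ$. By \eqref{eq:cone},
\[
\norm{s}_x\le\norm{\rho y\pm s}_x+\rho\norm{y}_x\le2\rho\,\ell_x(y)\pm\ell_x(s)\le\kappa B .
\]
Now add $\norm{x}_x\le\ell_x(x)=\nu\le\kappa T$.
\end{proof}

\begin{lemma}\label{lem:progress}
The point $x^+$ in \eqref{eq:step} lies in $\sC$, and for every
$L\ge\max\{1,e\}$,
\[
\Phi_t(x)-\Phi_t(x^+)\ge\frac{\Gamma^2}{2L(L+\Gamma)} .
\]
\end{lemma}

\begin{proof}
Let $\lambda\in[0,1]$ with $\lambda e<1$. By \eqref{eq:descent} and the convexity
of $g$, the point $x+\lambda(s-x)$ lies in $\sC$ and lowers $\Phi_t$ by at least
$m(\lambda)=\lambda\Gamma-\omega_*(\lambda e)$. This concave function has
derivative $\Gamma-\lambda e^2/(1-\lambda e)$, so $\alpha$ maximizes it over these
$\lambda$. The value $\lambda=\Gamma/(L(L+\Gamma))$ is admissible, and for it
\[
\omega_*(\lambda e)\le\frac{(\lambda L)^2}{2(1-\lambda L)}=\frac{\lambda\Gamma}{2}.
\]
Hence $m(\alpha)\ge m(\lambda)\ge\lambda\Gamma/2$.
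\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
Suppose that the procedure makes at least $N$ steps, through $x=x_0,\dots,x_N$. Put
$G_k=G_t(x_k)$ and $d_k=\Phi_t(x_k)-\Phi_t(x_N)$. Let $k<N$ and $z=T/G_k$. By
Lemma~\ref{lem:length}, we may apply Lemma~\ref{lem:progress} with $\Gamma=G_k$ and
$L=\kappa(G_k+3T)$. Thus $d_k>d_{k+1}$ and
\begin{equation}\label{eq:price}
\frac{1}{d_k-d_{k+1}}\le\frac{2L(L+G_k)}{G_k^2}\le2\kappa^2(1+3z)(2+3z)\le\kappa^2(18+24z^2).
\end{equation}
The last inequality amounts to $6(z-\frac32)^2+\frac12\ge0$. By the stopping rule
and \eqref{eq:gap1}, we have $G_k\ge\max\{2\nu,u\}$ for all $u\le d_k$. Therefore
\[
\sum_{k<N}\frac{d_k-d_{k+1}}{G_k^2}
\le\sum_{k<N}\int_{d_{k+1}}^{d_k}\frac{du}{\max\{2\nu,u\}^2}
\le\int_0^\infty\frac{du}{\max\{2\nu,u\}^2}=\frac1\nu .
\]
Multiplying \eqref{eq:price} by $d_k-d_{k+1}$ and summing over $k<N$ now gives
\[
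N\le\kappa^2\bigl(18\,d_0+24\,T^2/\nu\bigr).
\]
Since $\Phi_t$ is bounded below on $\sC$, the right-hand side is bounded
independently of $N$. So the procedure stops, and we may take $x_N=\hat x$.
\end{proof}

\subsection{Analysis of the outer loop and proof of Theorem~\ref{th:main}}

The output lies in $\sC$, and \eqref{eq:gap3} gives
$g(\hat x_I)-\Opt\le3\nu/t_I\le\beps$. Put $T_i=t_i\Omega=\nu\sigma^{-i}\ge\nu$. In
round $i$ the potential drops by
\[
\Phi_{t_i}(\hat x_{i-1})-\Phi_{t_i}(\hat x_i)\le F(\hat x_{i-1})-F(\hat x_i)+T_i .
\]
Insert this in Proposition~\ref{prop:inner} and sum over $i=0,\dots,I$. The values
of $F$ telescope to at most $\Lambda$, and $T_i=\sigma^{I-i}T_I$. Hence
\[
\Compl\le\kappa^2\left(18\Lambda+\frac{18\,T_I}{1-\sigma}+\frac{24\,T_I^2}{\nu(1-\sigma^2)}\right).
\]
Since $T_I=4\nu\Omega/\beps$, this is \eqref{eq:main}. The last assertion of the
theorem follows because $\beps>\sigma\eps$, while $\kappa$ and $\Lambda$ do not
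depend on $\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:variants}}

The step rule enters only through Lemma~\ref{lem:progress}, and line search lowers
$\Phi_t$ at least as much as \eqref{eq:step} does. This settles the first variant.

At a step of the inexact variant we have $\Gamma>2\nu\delta$. So
$\hat G:=2\Gamma/\delta$ satisfies
$\hat G\ge\Gamma/\delta+2\nu\ge\max\{2\nu,G_t(x)\}$, and also $\hat G\ge\Gamma$.
With $L=\kappa(\hat G+3T)$, the two lemmas give
\[
\Phi_t(x)-\Phi_t(x^+)\ge\frac{\delta^2}{4}\cdot\frac{\hat G^2}{2L(L+\hat G)} .
\]
The proof of Proposition~\ref{prop:inner} therefore applies with $\hat G_k$ in
place of $G_k$, at the cost of a factor $4/\delta^2$ in \eqref{eq:price}. The sum
over the rounds is unchanged. At termination $G_{t_I}(\hat x_I)\le4\nu$, so
\eqref{eq:gap3} bounds the error by $5\nu/t_I=5\beps/4\le\eps$. \qed

\section{A Matching Lower Bound}
\label{sec:lower}

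For $\rho\ge3$, consider the instance in the plane with $\cP$ the identity and
\[
\sX=[-\rho,\rho]\times[0,1],\quad \sK=\{(a,b):|a|\le b\},\quad g(a,b)=b,\quad
F(a,b)=-\log(b+a)-\log(b-a).
\]
Start at $x^0=(0,1)$, and let the LMO return vertices of $\sX$; this is permitted,
since \cite{DISS} allows any tie-breaking rule. All assumptions of \cite{DISS}
hold, with $\nu=2$, $\Omega=1$ and $\Lambda=\Opt=0$. The choice $y=x^0$ shows that
$\rho$ is a width bound. At $x=x^0$ and $t=4$, the oracle returns $s=(\pm\rho,0)$
and $G_t(x)=2$. Then \eqref{eq:false} reads $\sqrt{2\rho^2+2}\le8$, which fails
for $\rho\ge6$. The failure affects the running time as well.

\begin{proposition}\label{prop:lower}
On this instance the following hold.
\begin{enumerate}
\item[(i)] For all $\sigma,\gamma\in(0,1)$, method \texttt{Homotopy} cannot reach a
$\gamma$-solution in fewer than $(\rho-2)(1/\gamma-1)$ steps.
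\item[(ii)] If $\sigma=1/4$ and $\eps\le1/18$, then
$\Compl\ge(\rho-2)^2/(1584\,\beps^{2})$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $x=(a,b)\in\sC$, so that $|a|<b\le1$. We have $\norm{h}_x^2=r_+^2+r_-^2$ with
$r_\pm=(h_2\pm h_1)/(b\pm a)$. From $2h_1=(b+a)r_+-(b-a)r_-$ we get
$|h_1|\le b\norm{h}_x$. A step towards a vertex thus has $e\ge(\rho-1)/b\ge2$. With
$\beta:=\Gamma/(e+\Gamma)<1$, its size is $\alpha=\beta/e\le\beta b/(\rho-1)$. The
new objective value is $b^+\ge(1-\alpha)b$, so
\begin{equation}\label{eq:slow}
\frac1{b^+}-\frac1b\le\frac{\alpha}{(1-\alpha)b}\le\frac{\beta}{\rho-2}.
\end{equation}
To reach a $\gamma$-solution, $1/b$ must rise from $1$ to at least $1/\gamma$. This
proves (i).

For (ii), consider the last round. It has $t=8/\beps\ge144$ and leads from
$p=\hat x_{I-1}$ to $q=\hat x_I$, where $G_{t/4}(p)\le4$ and $G_t(q)\le4$. By
\eqref{eq:gap3}, $g(p)\le24/t$ and $g(q)\le6/t$. Writing $p=(a,b)$, we get from
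\eqref{eq:gap2} that
\[
\frac2b\le\frac1{b+a}+\frac1{b-a}=\ell_p(x^0)\le6+\frac t4 .
\]
During the round, $1/g$ therefore rises by at least
$t/6-t/8-3\ge t/48=1/(6\beps)$. By \eqref{eq:slow}, its steps satisfy
$\sum_k\beta_k\ge(\rho-2)/(6\beps)$. On the other hand, Lemma~\ref{lem:progress}
with $L=e$ shows that step $k$ lowers $\Phi_t$ by at least $\beta_k^2/2$. Using
\eqref{eq:gap1},
\[
\tfrac12\sum_k\beta_k^2\le\Phi_t(p)-\Phi_t(q)
\le\Phi_{t/4}(p)-\Phi_{t/4}(q)+\tfrac34\,t\,g(p)\le4+18=22 .
\]
By the Cauchy--Schwarz inequality, the round has at least
$(\sum_k\beta_k)^2/44\ge(\rho-2)^2/(1584\,\beps^2)$ steps.
\end{proof}

Letting $\rho\to\infty$ in (i) shows that no function of $\nu$, $\Omega$,
$\Lambda$, $\sigma$ and $\eps$ alone bounds the complexity. Part (ii) shows that
the order $\kappa^2/\beps^2$ in \eqref{eq:main} is attained. Finally, fix $\rho$
and $\eps<1$, let $\sigma\to0$, and apply (i) with $\gamma=\beps=4\sigma$. Then
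$\Compl\to\infty$, so $\beps$ cannot simply be replaced by $\eps$ in
\eqref{eq:main}.

\section{Conclusions}

The $O(\eps^{-2})$ complexity of the conditional gradient homotopy method follows
from a bound on the length of the search direction, the standard descent estimate
and one integral. The same argument covers line search and inexact oracles. The
position of $\sX$ relative to the cone enters only through the width in
Lemma~\ref{lem:length}. This costs a constant factor for packing and covering
SDPs, and cannot be avoided for general conic constraints.

\begin{thebibliography}{99}

\bibitem{DISS}
P.~Dvurechensky, G.~Iommazzo, S.~Shtern, and M.~Staudigl.
A conditional gradient homotopy method with applications to semidefinite
programming. arXiv:2207.03101. Statement numbers refer to the four-author version.

\bibitem{DOSSS}
P.~Dvurechensky, P.~Ostroukhov, K.~Safin, S.~Shtern, and M.~Staudigl.
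Self-concordant analysis of Frank--Wolfe algorithms. In \emph{ICML}, 2020.
arXiv:2002.04320.

\bibitem{KUW}
R.~M. Karp, E.~Upfal, and A.~Wigderson.
The complexity of parallel search.
\emph{J. Comput. System Sci.}, 36:225--253, 1988.

\bibitem{Len}
J.~Lengler. Drift analysis. arXiv:1712.00964, 2017.

\bibitem{Nes}
Yu.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

\bibitem{NN}
Yu.~Nesterov and A.~Nemirovskii.
\emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.

\bibitem{PST}
S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos.
Fast approximation algorithms for fractional packing and covering problems.
\emph{Math. Oper. Res.}, 20:257--301, 1995.

\bibitem{SNS}
N.~Shinde, V.~Narayanan, and J.~Saunderson.
An inexact Frank--Wolfe algorithm for composite convex optimization involving a
self-concordant function. arXiv:2310.14482, 2023.

\bibitem{Zhao}
R.~Zhao. New analysis of an away-step Frank--Wolfe method for minimizing
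logarithmically-homogeneous barriers. arXiv:2305.17808, 2023.

\bibitem{ZF}
R.~Zhao and R.~M. Freund.
Analysis of the Frank--Wolfe method for convex composite optimization involving a
logarithmically-homogeneous barrier.
\emph{Math. Program.}, 199:123--163, 2023.

\end{thebibliography}

\end{document}
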